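\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dm}{\widehat{\tau}_{\mathrm{DM}}}
\newcommand{\ipw}{\widehat{\tau}_{\mathrm{IPW}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\textbf{The Limits of Design Stability in Response-Adaptive Experiments:\\ Symmetry Breaking under Neyman Allocation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sengupta, Khamaru, Ghosh and Dasgupta base finite-population inference for sequential experiments on \emph{design stability}. They leave open the case of coins that steer toward a target estimated from the outcomes. We study such coins for fixed bounded outcomes whose first two moments have nondegenerate limits, with assignment probabilities bounded away from zero and one. If the target is a continuous function of the sample means and variances, and the allocation function is continuous, the design is always strongly stable. Continuity of the allocation function cannot be dropped. Consider the efficient randomized-adaptive design (ERADE) with truncated Neyman target and any parameter $\alpha\in(0,1)$. We construct periodic outcomes satisfying Fisher's sharp null for which it is not even weakly stable. With probability arbitrarily close to one, the difference in means settles near $\pm0.82(1-\alpha)$ standard deviations, matching a general upper bound. Inverse propensity weighting (IPW) removes this bias, but studentizing it does not restore normality. For a second, nonperiodic population with a constant positive effect, the one-sided studentized IPW test exceeds its nominal level along a subsequence of sample sizes. Two-sided intervals undercover in the same sense after an arbitrarily small summable change in the unit-level effects.
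\end{abstract}

\section{Introduction}

Design-based inference treats the potential outcomes as fixed and draws all of its randomness from the assignment mechanism. It is attractive for sequential experiments, where there is often little reason to regard successive units as identically distributed. Sengupta, Khamaru, Ghosh and Dasgupta~\cite{SKGD} develop such a theory for the inverse propensity weighted (IPW) and augmented IPW (AIPW) estimators. It rests on \emph{design stability}: convergence of the assignment probabilities (the strong form), or of the averages of their reciprocals (the weak form). They verify the strong form for Wei's coin~\cite{Wei} and the weak form for Efron's coin~\cite{Efron}.

Neither of these coins looks at the outcomes. Their response-adaptive versions are the doubly adaptive biased coin design (DBCD)~\cite{Eisele,HZ} and the efficient randomized-adaptive design (ERADE)~\cite{HZH}. Both steer the allocation toward an estimated target, such as Neyman allocation. Section~5.3 of~\cite{SKGD} proposes extending the theory to this class and leaves open what must be assumed about the potential outcomes. One might expect the DBCD to inherit strong stability from Wei's coin, and ERADE to inherit weak stability from Efron's. We show that the first expectation is correct and the second is not.

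We prove three results, all for bounded outcomes whose first two moments have nondegenerate limits, and for assignment probabilities bounded away from zero and one. First, a continuous coin that steers toward a continuous plug-in target is strongly stable, with no further condition on the outcomes (Theorem~\ref{thm:cont}). Second, ERADE with the truncated Neyman target can fail weak stability even when the outcomes are periodic and the treatment has no effect on any unit (Theorem~\ref{thm:break}). The arms are then interchangeable, yet the design selects one at random and sends it a disproportionate share of the high outcomes forever. So neither homogeneous effects nor fast convergence of the population moments can rescue stability. Third, under the same design, the IPW estimator need not be asymptotically normal even after division by its exact conditional standard deviation (Theorem~\ref{thm:student}). A sequence of outcomes fixed in advance can make ERADE detect a randomization error of order $N^{-1/2}$ and alter its own future variance in response.

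Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:results} states the results, Section~\ref{sec:apps} specializes them, and Section~\ref{sec:discussion} describes their limitations. Complete proofs are in the Supplementary Material.

\section{Related work}\label{sec:related}

The classical theory of response-adaptive coins assumes i.i.d.\ responses. Hu and Zhang~\cite{HZ} prove consistency and asymptotic normality for the DBCD. Hu, Zhang and He~\cite{HZH} do so for ERADE, and show that it attains the lower bound on allocation variance. Baldi Antognini and Zagoraiou~\cite{BZ} treat continuous and discontinuous rules together, showing that the allocation converges once the parameter estimates are consistent. Lemma~\ref{lem:slow}(c) below is a version of that fact, and the last-exit argument in Lemma~\ref{lem:drift} is the one used in~\cite{HZH}. With fixed outcomes, consistency of the estimates is itself in question.

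Duan and Hu~\cite{DH} study the DBCD with heterogeneous random responses. It is also well known that time trends can inflate the type~I error of response-adaptive trials~\cite{VBW}. Our populations have no trend in that sense: every fixed fraction of the trial has the same limiting mean and variance. On these populations, the continuous coins of Theorem~\ref{thm:cont} are stable and consistent.

In the finite-population setting, Dai, Gradu and Harshaw~\cite{DGH} construct a design specifically for adaptive Neyman allocation. Li and Zhao~\cite{LZ} go beyond~\cite{SKGD} by allowing nonconverging and vanishing assignment probabilities. They require the conditional variance to concentrate around its mean. Theorem~\ref{thm:student} shows that the coverage of their IPW interval, and hence their condition, can fail for ERADE.

Non-normal limits are known for bandit algorithms with tied arms~\cite{ZJM} and for misspecified contextual bandits~\cite{GX}. Those examples already occur in i.i.d.\ environments, where ERADE is well behaved. The last step of Theorem~\ref{thm:student}, in which a data-dependent variance inflates the size of a test, is the mechanism that Proschan and Hunsberger~\cite{PH} identified for sample size re-estimation. What is new here is that fixed outcomes can make a standard allocation rule carry it out.

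\section{Problem Description}\label{sec:problem}

Unit $i$ has fixed potential outcomes $Y_i(0),Y_i(1)$ and effect $\tau_i=Y_i(1)-Y_i(0)$. The estimand is $\bar\tau_N=N^{-1}\sum_{i\le N}\tau_i$. The treatment indicator $K_i$ satisfies $\Prob(K_i=1\mid\F_{i-1})=p_i$, where $\F_{i-1}$ is the history. We use the outcome conditions and stability notions of~\cite{SKGD}.

\begin{assumption}\label{as:out}
The potential outcomes are bounded. The means, variances and covariance of the first $N$ pairs converge as $N\to\infty$. The limiting means are $\mu_0,\mu_1$, and the limiting variances $\sigma_0^2,\sigma_1^2$ are positive.
\end{assumption}

\begin{definition}[Design stability]
A design is \emph{strongly stable} if $p_i$ converges in probability to a constant in $(0,1)$. It is \emph{weakly stable} if $N^{-1}\sum_{i\le N}1/p_i$ and $N^{-1}\sum_{i\le N}1/(1-p_i)$ converge in probability to constants in $(1,\infty)$.
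\end{definition}

After $n$ units, let $N_{k,n}$ be the size of arm $k$ and put $x_n=N_{1,n}/n$. Let $\widehat\mu_{k,n}$ and $\widehat\sigma^2_{k,n}$ be the sample mean and variance of arm $k$, with divisor $N_{k,n}$. Write $\theta=(\mu_0,\sigma_0,\mu_1,\sigma_1)$, and let $\widehat\theta_n$ be its sample version. Given a target function $\rho$, set $\widehat\rho_n=\rho(\widehat\theta_n)$ if both sample variances are defined and positive, and $\widehat\rho_n=1/2$ otherwise. We consider the designs
\begin{equation}\label{eq:design}
p_1=\tfrac12,\qquad p_{n+1}=g(x_n,\widehat\rho_n).
\end{equation}

\begin{assumption}\label{as:des}
There are $\delta,\delta'\in(0,1/2)$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\rho:(\mathbb R\times(0,\infty))^2\to[\delta,1-\delta]$ is continuous;
\item $g$ maps $[0,1]\times[\delta,1-\delta]$ into $[\delta',1-\delta']$;
\item $g(x,q)\le q$ when $x\ge q$, and $g(x,q)\ge q$ when $x\le q$.
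\end{enumerate}
\end{assumption}

\begin{definition}[Neyman ERADE]
Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$, and put $\kappa=1-\alpha$. \emph{Neyman ERADE} is the design~\eqref{eq:design} with target $\sigma_1/(\sigma_0+\sigma_1)$, truncated to $[\delta,1-\delta]$, and the allocation function of~\cite{HZH}:
\[
g(x,q)=\begin{cases}\alpha q,&x>q,\\ q,&x=q,\\ 1-\alpha(1-q),&x<q.\end{cases}
\]
\end{definition}

This design satisfies Assumption~\ref{as:des} with $\delta'=\alpha\delta$. The truncation supplies the positivity required in~\cite{SKGD}. The estimators we study are $\dm=\widehat\mu_{1,N}-\widehat\mu_{0,N}$ and
\[
\ipw=\frac1N\sum_{i=1}^N\widehat\tau_i,\qquad
\widehat\tau_i=\frac{K_iY_i(1)}{p_i}-\frac{(1-K_i)Y_i(0)}{1-p_i}.
\]

\section{Main Results}\label{sec:results}

\subsection{Continuous allocation functions}

\begin{theorem}\label{thm:cont}
Suppose Assumptions~\ref{as:out} and~\ref{as:des} hold and $g$ is continuous. Then, almost surely, $\widehat\theta_N\to\theta$, $x_N\to\rho(\theta)$ and $p_N\to\rho(\theta)$. In particular, the design is strongly stable.
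\end{theorem}

\begin{remark}
A continuous coin can change its probability appreciably only over a positive fraction of the trial. Over such a stretch the outcomes average out, whatever their order. See Section~\ref{sec:pf1}.
\end{remark}

\subsection{Failure of weak stability}

ERADE can change its probability after a single unit. We first bound the bias that this can produce.

\begin{proposition}\label{prop:upper}
Suppose Assumption~\ref{as:out} holds and $\tau_i=\tau$ for all $i$. Under Neyman ERADE, almost surely,
\begin{equation}\label{eq:upper}
x_N(1-x_N)\,|\dm-\tau|\le\frac{\kappa}{2N}\sum_{i=1}^N|Y_i(0)-\mu_0|+o(1).
\end{equation}
\end{proposition}

The right-hand side is what a recruiter could achieve by watching the coin and enrolling an above-average unit exactly when treatment is favored. The next theorem shows that a periodic sequence, fixed before the trial, can come arbitrarily close to it.

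\begin{theorem}\label{thm:break}
For Neyman ERADE there are $C,h_0>0$, depending only on $\alpha$ and $\delta$, with the following property. For every $h\in(0,h_0]$ and $\varepsilon\in(0,1/2)$ there is a periodic sequence $(y_i)$ in $[-1,1]$, with variance and mean absolute deviation both within $Ch$ of $1/6$, such that the following hold when $Y_i(0)=y_i$ and $Y_i(1)=y_i+\tau$, for any $\tau\in\mathbb R$.
\begin{enumerate}[label=(\alph*)]
\item There are disjoint events $E_+$ and $E_-$, each of probability at least $1/2-\varepsilon$, such that on $E_\pm$
\[
\limsup_{N\to\infty}\Big|\dm-\tau\mp\frac\kappa3\Big|\le Ch^2,\qquad
\limsup_{N\to\infty}\Big|x_N-\frac12\mp\frac{\kappa h}{6+3\kappa-2\kappa^2}\Big|\le Ch^2 .
\]
\item The design is not weakly stable.
\end{enumerate}
\end{theorem}

On $E_+\cup E_-$, both sides of~\eqref{eq:upper} are eventually $\kappa/12+O(h)$. The constant $\kappa/2$ in Proposition~\ref{prop:upper} is therefore sharp.

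\begin{remark}
Neyman ERADE favors the arm with the smaller index $N_k/\widehat\sigma_k$. An outcome inside the interval $\widehat\mu_k\pm\sqrt3\,\widehat\sigma_k$ raises this index, while an outcome outside it \emph{lowers} the index. A run of extreme outcomes therefore keeps the same arm favored, and a run of central outcomes restores balance. An outcome that lies in only one arm's interval moves the difference of the indices in the same direction under either assignment. A short run of such outcomes makes the design favor the arm with the larger sample mean, and a long run of high outcomes then reinforces that lead. See Sections~\ref{sec:constr} and~\ref{sec:pf2}.
\end{remark}

\subsection{The studentized IPW estimator}

The IPW estimator remains unbiased without stability, so one might hope to restore normality by dividing by the realized standard error. Let $V_N$ be either the conditional variance $N^{-1}\sum_{i\le N}\operatorname{Var}(\widehat\tau_i\mid\F_{i-1})$ or the sample variance of $\widehat\tau_1,\dots,\widehat\tau_N$, which is the estimator of~\cite{LZ}. Put
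\[
T_N=\sqrt{N/V_N}\,(\ipw-\bar\tau_N).
\]
Write $\overline\Phi$ for the standard normal upper tail and $\phi_\gamma$ for the standard bivariate normal density with correlation $\gamma$.

\begin{theorem}\label{thm:student}
Consider Neyman ERADE and either choice of $V_N$. Fix $\tau,z,\varepsilon>0$, and define $0<\gamma_-<\gamma_+<1$ by
\[
\gamma_\pm^2=\frac{1-\kappa^2}{2+3\tau^2\kappa^2\mp\tau\kappa}.
\]
\begin{enumerate}[label=(\alph*)]
\item There are outcomes satisfying Assumption~\ref{as:out}, with $\tau_i=\tau$ for all $i$, such that
\[
\limsup_{N\to\infty}\Prob(T_N>z)\ge\overline\Phi(z)+\int_{\gamma_-}^{\gamma_+}\phi_\gamma(0,z)\,d\gamma>\overline\Phi(z).
\]
\item There are outcomes satisfying Assumption~\ref{as:out}, with $\sum_{i\ge1}|\tau_i-\tau|\le\varepsilon$, such that
\[
\limsup_{N\to\infty}\Prob(|T_N|>z)\ge2\overline\Phi(z)+\int_{\gamma_-}^{\gamma_+}\{\phi_\gamma(1,z)-\phi_\gamma(1,-z)\}\,d\gamma>2\overline\Phi(z).
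\]
\end{enumerate}
\end{theorem}

\begin{remark}
After $n$ units, chance separates the two sample means by order $n^{-1/2}$. Three runs of $n^{1/3}$ outcomes convert this difference into a choice of favored arm. The mechanism of Theorem~\ref{thm:break} preserves that choice over the next $n$ units, and the two choices give different IPW variances. See Section~\ref{sec:pf3}.
\end{remark}

\section{Some illustrative applications}\label{sec:apps}

\subsection{The doubly adaptive biased coin design}

For $b\ge0$, the allocation function of~\cite{HZ} is
\[
g(x,q)=\frac{q^{1+b}(1-x)^b}{q^{1+b}(1-x)^b+(1-q)^{1+b}x^b}.
\]
After truncation to $[\delta,1-\delta]$ it is continuous and satisfies Assumption~\ref{as:des}(b) and (c). With the truncated Neyman target, Theorem~\ref{thm:cont} makes the strong-stability results of~\cite{SKGD} available for both IPW and AIPW, under Assumption~\ref{as:out} alone. This includes the populations of Theorems~\ref{thm:break} and~\ref{thm:student}.

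\subsection{The efficient randomized-adaptive design}

Take $\alpha=1/2$, which is in the range recommended in~\cite{HZH}. Under the sharp null, Theorem~\ref{thm:break} gives a difference in means near $\pm1/6$, or $\pm0.41$ standard deviations. The allocation settles near $1/2\pm h/14$. The usual two-sample Wald test rejects the true null with limiting probability at least $1-2\varepsilon$.

With $\tau=1$, Theorem~\ref{thm:student} has $\gamma_+^2=1/3$ and $\gamma_-^2=3/13$. For a one-sided test at the $5\%$ level, the bound in part~(a) is about $5.3\%$. The excess is small, but it does not vanish as the sample grows.

\section{Discussion}\label{sec:discussion}

Under Assumptions~\ref{as:out} and~\ref{as:des}, the stability theory extends to every continuous coin with a plug-in target. It does not extend to the standard discontinuous one, even for periodic outcomes with a constant effect. Efficient allocation with continuous rules has been proposed; see~\cite[Section~4.4]{Zhang}. Our results give a design-based reason to prefer such rules.

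The examples are worst cases. Their periods are long and their values are tuned, so they limit what can be proved and say little about typical trials. Theorem~\ref{thm:student} concerns IPW only. We have not determined the largest possible size distortion, or whether the studentized AIPW estimator can fail under ERADE.

\begin{thebibliography}{99}
\bibitem{SKGD} S.~Sengupta, K.~Khamaru, S.~Ghosh and T.~Dasgupta. Design stability in adaptive experiments: implications for treatment effect estimation. arXiv:2510.22351, 2025.
\bibitem{Wei} L.~J. Wei. The adaptive biased coin design for sequential experiments. \emph{Ann. Statist.} 6, 1978.
\bibitem{Efron} B.~Efron. Forcing a sequential experiment to be balanced. \emph{Biometrika} 58, 1971.
\bibitem{Eisele} J.~R. Eisele. The doubly adaptive biased coin design for sequential clinical trials. \emph{J. Statist. Plann. Inference} 38, 1994.
\bibitem{HZ} F.~Hu and L.-X. Zhang. Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. \emph{Ann. Statist.} 32, 2004.
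\bibitem{HZH} F.~Hu, L.-X. Zhang and X.~He. Efficient randomized-adaptive designs. \emph{Ann. Statist.} 37, 2009.
\bibitem{BZ} A.~Baldi Antognini and M.~Zagoraiou. On the almost sure convergence of adaptive allocation procedures. \emph{Bernoulli} 21, 2015.
\bibitem{DH} L.~Duan and F.~Hu. Doubly adaptive biased coin designs with heterogeneous responses. \emph{J. Statist. Plann. Inference} 139, 2009.
\bibitem{VBW} S.~S. Villar, J.~Bowden and J.~Wason. Response-adaptive designs for binary responses: how to offer patient benefit while being robust to time trends? \emph{Pharm. Stat.} 17, 2018.
\bibitem{DGH} J.~Dai, P.~Gradu and C.~Harshaw. Clip-OGD: an experimental design for adaptive Neyman allocation in sequential experiments. \emph{NeurIPS}, 2023.
\bibitem{LZ} X.~Li and A.~Zhao. Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998, 2026.
\bibitem{ZJM} K.~Zhang, L.~Janson and S.~Murphy. Inference for batched bandits. \emph{NeurIPS}, 2020.
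\bibitem{GX} Y.~Guo and Z.~Xu. Statistical inference for misspecified contextual bandits. arXiv:2606.22639, 2026.
\bibitem{PH} M.~A. Proschan and S.~A. Hunsberger. Designed extension of studies based on conditional power. \emph{Biometrics} 51, 1995.
\bibitem{Zhang} L.-X. Zhang. Response-adaptive randomization: an overview of designs and asymptotic theory. arXiv:1412.1553, 2014.
\bibitem{HH} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Plackett} R.~L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 1954.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs of Theorems}

Lemmas are stated where they are needed and proved in Section~\ref{sec:lemmas}. We repeatedly use the martingale strong law: for every bounded deterministic sequence $(b_i)$,
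\begin{equation}\label{eq:slln}
\sum_{i\le n}(K_i-p_i)b_i=o(n)\quad\text{almost surely}.
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:cont} and Proposition~\ref{prop:upper}}\label{sec:pf1}

Call a bounded sequence $(c_i)$ \emph{slow} if $\lim_{\lambda\downarrow1}\limsup_n\max_{n\le i\le\lambda n}|c_i-c_n|=0$.

\begin{lemma}\label{lem:slow}
\begin{enumerate}[label=(\alph*)]
\item If $(c_i)$ is slow, $(b_i)$ is bounded and $\sum_{i\le n}b_i=o(n)$, then $\sum_{i\le n}c_ib_i=o(n)$.
\item Under Assumptions~\ref{as:out} and~\ref{as:des}, almost surely, $\liminf_n N_{k,n}/n\ge\delta'$ for $k=0,1$, and $(x_n)$ and $(\widehat\rho_n)$ are slow.
\item Under the same assumptions, almost surely, if $\widehat\rho_n$ converges then $x_n$ has the same limit.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Since $g$ is uniformly continuous, $(p_i)$ is slow by Lemma~\ref{lem:slow}(b). Let $b_i$ be $Y_i(1)-\mu_1$ or $Y_i(1)^2-\mu_1^2-\sigma_1^2$. By~\eqref{eq:slln} and Lemma~\ref{lem:slow}(a), $\sum_{i\le n}K_ib_i=o(n)$. Dividing by $N_{1,n}$ shows that the first two sample moments of arm~1 are consistent. The same argument applies to arm~0. Hence $\widehat\theta_n\to\theta$ and $\widehat\rho_n\to\rho(\theta)$. Lemma~\ref{lem:slow}(c) gives $x_n\to\rho(\theta)$, so $p_n\to g(\rho(\theta),\rho(\theta))=\rho(\theta)$.
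\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $i\ge2$ we have $p_i=\alpha\widehat\rho_{i-1}+\kappa q_i$ with $q_i\in[0,1]$. Put $b_i=Y_i(0)-\mu_0$. By~\eqref{eq:slln} and Lemma~\ref{lem:slow},
\[
x_N(1-x_N)(\dm-\tau)=\frac1N\sum_{i=1}^N(K_i-x_N)b_i=\frac\kappa N\sum_{i=2}^N\big(q_i-\tfrac12\big)b_i+o(1).
\]
The claim follows because $|q_i-1/2|\le1/2$.
\end{proof}

\subsection{The construction}\label{sec:constr}

From now on the design is Neyman ERADE. Constants depend only on $\alpha$ and $\delta$, and in Section~\ref{sec:pf3} also on $\tau$. Adding a constant to all outcomes of one arm does not change the design. We therefore specify outcomes with these constants removed. They are common to both arms unless stated otherwise, and $y_i$ denotes the observed value.

\paragraph{State variables.}
Put $Z_i=2K_i-1$, and label treatment and control by $+$ and $-$. Define
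\[
\omega_n=(d_n,s_n,t_n,u_n,v_n)=\frac1n\sum_{i\le n}\big(Z_i,\ Z_iy_i,\ Z_iy_i^2,\ y_i,\ y_i^2-\tfrac16\big),
\]
and write $w=\max(|d|,|t|,|u|,|v|)$. Then $x=(1+d)/2$ and
\begin{equation}\label{eq:moments}
\widehat\mu_\pm=\frac{u\pm s}{1\pm d},\qquad
\widehat\sigma_\pm^2=\frac{1/6+v\pm t}{1\pm d}-\widehat\mu_\pm^2.
\end{equation}
We work near the segment $\Gamma=\{w=0,\ |s|\le\kappa/6\}$. On it $\widehat\sigma_+=\widehat\sigma_-$, so the truncation is inactive nearby. Set
\[
U_n=\frac{N_{+,n}}{\widehat\sigma_{+,n}}-\frac{N_{-,n}}{\widehat\sigma_{-,n}},\qquad S_n=-\sgn U_n,\qquad r_n=2\widehat\rho_n-1 .
\]
We have $x_n-\widehat\rho_n=(U_n/n)\,\widehat\sigma_+\widehat\sigma_-/(\widehat\sigma_++\widehat\sigma_-)$. Hence $S_n$ is the favored arm, $r_n=d_n+O(|U_n|/n)$, and
\begin{equation}\label{eq:a}
a_{n+1}:=\E[Z_{n+1}\mid\F_n]=\begin{cases}\kappa S_n+\alpha r_n,&U_n\ne0,\\ r_n,&U_n=0.\end{cases}
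\end{equation}
Let $\beta(s)=\frac12(\frac16-s^2)^{-3/2}$. Expanding~\eqref{eq:moments} at $w=0$ gives
\[
\widehat\sigma_\pm^2=\tfrac16-s^2+v\pm(t-d/6-2su+2s^2d)+O(w^2),
\]
and therefore
\begin{equation}\label{eq:lin}
U_n/n=\beta(s)\big\{(\tfrac12-4s^2)d-t+2su\big\}+O(w^2).
\end{equation}

\paragraph{One step.}
The index of an arm of size $N$ is $N^{3/2}Q^{-1/2}$, where $Q=N\widehat\sigma^2$. A new outcome $y$ raises $Q$ by $\frac N{N+1}(y-\widehat\mu)^2$. With $Z=Z_{n+1}$, it follows that
\begin{equation}\label{eq:step}
U_{n+1}-U_n=Zf_Z(y_{n+1})+O(1/n),\qquad
f_\pm(y)=\frac{3\widehat\sigma_\pm^2-(y-\widehat\mu_\pm)^2}{2\widehat\sigma_\pm^3}.
\end{equation}
We call the zeros $\widehat\mu_\pm-\sqrt3\,\widehat\sigma_\pm$ and $\widehat\mu_\pm+\sqrt3\,\widehat\sigma_\pm$ of $f_\pm$ the lower and upper \emph{edges} of the arm. By~\eqref{eq:moments},
\begin{equation}\label{eq:step0}
Zf_Z(y)=\beta(s)\big\{Z(\tfrac12-4s^2-y^2)+2sy\big\}+O(w).
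\end{equation}

When $U_n\ne0$, define the \emph{outward drift} as $\E[\sgn(U_n)(U_{n+1}-U_n)\mid\F_n]$. On $\Gamma$ it equals
\[
\beta(s)\{\kappa(y^2+4s^2-\tfrac12)-2S_nsy\}+O(1/n).
\]
There $7.3\le\beta\le9.7$, $4s^2\le1/9$ and $2|s|\le\kappa/3$. The expression in braces is at most $-7\kappa/18$ for $y=0$, and lies in $[\kappa/6,17\kappa/18]$ for $y=\pm1$. By continuity there are $\zeta\in(0,1/30]$ and $B<\infty$ with the following property. Whenever $n$ is large, $|y_{n+1}|\le1$ and $\omega_n$ lies in
\[
\mathcal N=\{|s|\le\kappa/6+\zeta,\ w\le\zeta\},
\]
we have $|U_{n+1}-U_n|\le B$ and
\begin{equation}\label{eq:drifts}
\text{outward drift}\ \begin{cases}\le-2.5\kappa,&y_{n+1}=0,\\ \in[\kappa,10\kappa],&y_{n+1}=\pm1.\end{cases}
\end{equation}

\paragraph{The reading phase.}
Let $\varsigma=6^{-1/2}$ and $c\in\{0,1\}$. Start with any fixed finite string of outcome pairs, possibly empty. Continue up to time $n$ with $y_i=\varsigma\epsilon_i$, where the $\epsilon_i$ are independent fair signs. These signs will be fixed later by averaging. Put
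\[
y^\circ=\frac\varsigma n\sum_i\epsilon_i-2^{-1/2},\qquad \ell=\lfloor n^{1/3}\rfloor,\qquad n'=n+3\ell .
\]
Append three runs of $\ell$ units each, with outcomes
\begin{enumerate}[label=(R\arabic*)]
\item $y^\circ+n^{-1/4}$;
\item $y^\circ\pm c\varsigma n^{-1/2}$ in arm $\pm$;
\item $y^\circ-n^{-1/4}$.
\end{enumerate}

\begin{lemma}\label{lem:read}
Let $X_n=\sqrt n\,s_n/\varsigma$, and take probabilities over both signs and assignments. Then $\omega_n\to0$ almost surely, $X_n\xrightarrow{d}N(0,1)$, and $\omega_{n'}\to0$ in probability. With probability tending to one, the three runs lie in $[-1,1]$, $S_{n'}=\sgn(X_n-c)$, and $|U_{n'}|\ge(n')^{1/13}$.
\end{lemma}

\paragraph{The locking phase.}
Fix a small $\eta>0$ and $h\in\{0,\eta^2\}$. For a phase that begins after time $n$, put $H=\lfloor\eta n\rfloor$ and $L=\lfloor\sqrt n\rfloor$. Write $[y]^k$ for $\lfloor k\rfloor$ copies of $y$. The phase opens with the word
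\begin{equation}\label{eq:kick}
[1]^H\,[0]^{5H}\,[2^{-1/2}+\eta]^L\,[-1]^H\,[0]^{5H},
\end{equation}
which ends at a time $n_1$. It continues with the \emph{half-cycles}
\begin{equation}\label{eq:cycle}
[-e\,2^{-1/2}]^{\sqrt L}\,[e]^{(1+eh)L}\,[0]^{5L},\qquad e=+1,-1,+1,-1,\dots
\end{equation}
The three runs in~\eqref{eq:cycle} are the \emph{seed}, the \emph{main run} and the \emph{reset}. A pair of half-cycles is a \emph{cycle}. Between cycles we allow insertions of arbitrary words in $[-1,1]$ of length $n_1$, provided that at most $n_1m/n^2$ inserted units occur by time $m$, for every $m$. Put
\[
d^\star=\frac{2\kappa h}{6+3\kappa-2\kappa^2}.
\]

\begin{lemma}\label{lem:lock}
There are $C,\eta_0>0$ such that the following holds for each fixed $\eta\le\eta_0$ and each sequence $\varepsilon_n\to0$. Condition on a history with $\|\omega_n\|\le\varepsilon_n$ and $|U_n|\ge n^{1/13}$, and put $S^\circ=S_n$. With probability tending to one as $n\to\infty$, uniformly over such histories and over the insertions:
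\begin{enumerate}[label=(\alph*)]
\item for $n\le m\le2n$ we have $\omega_m\in\mathcal N$, $|r_m|\le C\eta$ and
\[
\Big|\sum_{n<i\le m}y_iS_{i-1}-S^\circ(m-n)/6\Big|\le C\eta n;
\]
\item each of $|s_m-S^\circ\kappa/6|$, $|d_m-S^\circ d^\star|$, $|r_m-S^\circ d^\star|$ and $|u_m-h/6|$ has limit superior at most $C\eta^4$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:break}}\label{sec:pf2}

\paragraph{Part (a).}
Take $\eta=\sqrt h$. Form a word from the reading phase with $c=0$ and an empty initial string, followed by the locking phase begun at $n'$. Stop at the end of the first cycle that brings the length to at least $(n')^2$. Repeat this word periodically. The later copies of its first $n_1$ letters are permitted insertions. As $n\to\infty$, the frequencies of $\pm1$ and $0$ in a period tend to $(1\pm h)/12$ and $5/6$. This gives the stated variance and mean absolute deviation.

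Let $E_\pm$ be the event in Lemma~\ref{lem:lock}(b) with $\pm1$ in place of $S^\circ$. These events are disjoint for small $h$. By Lemmas~\ref{lem:read} and~\ref{lem:lock}, for large $n$ there is a choice of signs for which all outcomes lie in $[-1,1]$ and $\Prob(E_+\cup E_-)\ge1-2\varepsilon$. Fix it.

The arms now have identical outcomes and the design is symmetric, so $(Z_i)$ and $(-Z_i)$ have the same law. Hence $\Prob(E_+)=\Prob(E_-)\ge1/2-\varepsilon$. Part~(a) follows from $x=(1+d)/2$ and $\dm-\tau=2(s-ud)/(1-d^2)$.

\paragraph{Part (b).}
Let $F(a)=4a/(1-a^2)$, so that $F(a_i)=1/(1-p_i)-1/p_i$. Under weak stability, $\overline F_N=N^{-1}\sum_{i\le N}F(a_i)$ would converge in probability to a constant. By symmetry this constant would be zero.

Work on $E_+$. Let $\overline S_N$ be the average of $S_{i-1}$ over $i\le N$, and let $\pi_N$ be the fraction of these times with $U_{i-1}=0$; finitely many initial terms are ignored. The following identities hold up to $O(h^2)$ for all large $N$. By~\eqref{eq:slln} and~\eqref{eq:a},
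\[
d^\star=\kappa\overline S_N+\{(1-\pi_N)\alpha+\pi_N\}d^\star,
\qquad\text{so}\qquad \overline S_N=(1-\pi_N)d^\star .
\]
Since $F$ is odd and $F'$ is even, Taylor expansion gives
\[
\overline F_N=\big[(1-\pi_N)\{F(\kappa)+\alpha F'(\kappa)\}+4\pi_N\big]d^\star .
\]
The bracket is at least $4$, because $F(\kappa)\ge4\kappa$ and $F'\ge4$. For small $h$, it follows that $\liminf_N\overline F_N\ge4d^\star-O(h^2)>0$ almost surely on $E_+$. This contradicts convergence in probability to zero. \qed

\subsection{Proof of Theorem~\ref{thm:student}}\label{sec:pf3}

Take $c=0$ for part~(a) and $c=1$ for part~(b). We obtain $Y_i(1)$ and $Y_i(0)$ by adding $\tau/2$ and $-\tau/2$ to the constructed outcomes. For every unit outside the runs (R2),
\begin{equation}\label{eq:D}
D_i:=\widehat\tau_i-\tau_i=(Z_i-a_i)\,\frac{2y_i-\tau a_i}{1-a_i^2},\qquad
\E[D_i^2\mid\F_{i-1},y_i]=\frac{(2y_i-\tau a_i)^2}{1-a_i^2}.
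\end{equation}

Let $y_1\in(0,1)$ be transcendental. We use only rational $\eta$, so all other constructed outcomes are algebraic. A tie $U_m=0$ means $N_+^2\widehat\sigma_-^2=N_-^2\widehat\sigma_+^2$. When both arms have at least two units, this is an equation of degree exactly two in $y_1$ with algebraic coefficients. Hence no ties occur.

\paragraph{One epoch.}
Given a finite initial string, append the reading phase and then the locking phase with $h=0$ and no insertions. Stop at time $2n$. For now the signs are random.

We use the martingale central limit theorem~\cite[Chapter~3]{HH} in the following form. A martingale array with increments $O(n^{-1/2})$, whose conditional covariance converges in probability to a constant, has a centered normal limit with that covariance.

Reveal the signs one at a time. After the initial string and up to time $n$, the pairs $(Z_i\epsilon_i,D_i)$ are bounded martingale differences. Lemma~\ref{lem:read} and~\eqref{eq:a} give $a_i^2\to\kappa^2$. By~\eqref{eq:D}, the two coordinates have conditional covariance $2\varsigma$, and their conditional variances tend to $1$ and
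\[
V=\frac{2/3+\tau^2\kappa^2}{1-\kappa^2}.
\]
Thus $(X_n,n^{-1/2}\sum_{i\le n}D_i)$ converges to a centered normal pair $(X,M)$ with these second moments. The $3\ell=o(\sqrt n)$ units of the three runs contribute nothing in the limit.

Apply Lemma~\ref{lem:lock}(a) at time $n'$, with rational $\eta=\eta_n$ tending to zero sufficiently slowly. Together with~\eqref{eq:a} and~\eqref{eq:D}, it gives
\[
\frac1n\sum_{n'<i\le2n}\E[D_i^2\mid\F_{i-1}]=V-S^\circ\Delta+o_{\Prob}(1),\qquad
\Delta=\frac{2\tau\kappa}{3(1-\kappa^2)}<V .
\]
Here $S^\circ=S_{n'}$ is determined at time $n'$. Apply the central limit theorem conditionally on the history at that time. It shows that $\{n(V-S^\circ\Delta)\}^{-1/2}\sum_{n'<i\le2n}D_i$ is asymptotically standard normal and independent of $(X,M)$.

Both choices of $V_N$ satisfy $2V_{2n}=2V-S^\circ\Delta+o_{\Prob}(1)$. For the sample variance, this follows from the martingale law of large numbers for $D_i$ and $D_i^2$, since $\tau_i=\tau$ for all but $o(n)$ units. Also $S^\circ=\sgn(X_n-c)$ with probability tending to one, and $(2\varsigma)^2/(2V\mp\Delta)=\gamma_\pm^2$. Therefore
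\[
T_{2n}\xrightarrow{d}T=\gamma_SX+\sqrt{1-\gamma_S^2}\,X',\qquad S=\sgn(X-c),
\]
where $X'$ is standard normal and independent of $X$.

Let $J(\gamma)=\Prob(X>c,\ \gamma X+\sqrt{1-\gamma^2}X'>z)$. Plackett's identity~\cite{Plackett} states that $J'(\gamma)=\phi_\gamma(c,z)$. Splitting according to whether $X>c$, we obtain, for every real $z$,
\[
\Prob(T>z)=\overline\Phi(z)+J(\gamma_+)-J(\gamma_-)=\overline\Phi(z)+\int_{\gamma_-}^{\gamma_+}\phi_\gamma(c,z)\,d\gamma .
\]
Using this at $z$ and $-z$ shows that the rejection probability tends to the bound stated in the theorem. Call this bound $R$. The strict inequality in part~(b) holds because $\phi_\gamma(1,z)>\phi_\gamma(1,-z)$ for $\gamma,z>0$.

\paragraph{A single fixed sequence.}
Put $m_0=1$, and suppose the outcomes are fixed up to time $m_{j-1}$. Append an epoch ending at $m_j=2n$. Choose $n$ so large that:
\begin{itemize}
\item the rejection probability at $m_j$ is at least $R-1/j$;
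\item $\eta_n$, $m_{j-1}/n$ and $n^{-1/4}$ are at most $1/(10j)$;
\item $n^{-1/6}\le2^{-j}\varepsilon$.
\end{itemize}
Call the new sign vector \emph{regular} if $|\sum_{m_{j-1}<i\le m}\epsilon_i|\le m^{3/4}$ for all $m\le n$. Regular vectors exist. By Hoeffding's inequality, the others have total probability at most $b_j=\sum_{m>m_{j-1}}2e^{-\sqrt m/2}$, and $b_j\to0$. Hence some regular vector gives rejection probability at least $R-1/j-b_j$. Fix it and continue.

The constructed outcomes lie in $[-1,1]$. For either arm, the running averages of the constructed potential outcomes, and of their squares minus $1/6$, are $O(1/j)$ at time $m_j$. They are $O(1/j+m_{j-1}^{-1/4})$ throughout epoch $j$. That epoch contributes $2c\varsigma\ell n^{-1/2}\le c\,2^{-j}\varepsilon$ to $\sum_i|\tau_i-\tau|$. Thus Assumption~\ref{as:out} holds, with both variances and the covariance equal to $1/6$, and the effects are as required. \qed

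\section{Proofs of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:slow}}

(a) The terms with $i\le\varepsilon n$ contribute $O(\varepsilon n)$. Split $(\varepsilon n,n]$ into a fixed number of intervals whose endpoints have ratio at most $\lambda$. The $b_i$ sum to $o(n)$ on each interval. Replace $c_i$ by its first value on each interval, and let $n\to\infty$, $\lambda\downarrow1$ and $\varepsilon\downarrow0$, in that order.

(b) The bound on $N_{k,n}$ follows from~\eqref{eq:slln}. Let $M$ bound the outcomes. Applying~\eqref{eq:slln} to $1$, $Y_i(1)$ and $Y_i(1)^2$ gives
\[
N_{1,n}\widehat\sigma_{1,n}^2=\min_{|b|\le M}\sum_{i\le n}K_i(Y_i(1)-b)^2\ge\delta'n\sigma_1^2-o(n),
\]
and likewise for arm~0. So $\widehat\theta_n$ eventually stays in a compact subset of the domain of $\rho$. The increments of $x_n$ and $\widehat\theta_n$ are then $O(1/n)$. Slowness follows from uniform continuity of $\rho$ on that compact set.

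(c) Suppose $\widehat\rho_n\to q$, and choose $n_0$ with $\widehat\rho_i\le q+\varepsilon$ for $i\ge n_0$. Let $k$ be the last time in $[n_0,n]$ with $x_k\le q+\varepsilon$, or $n_0$ if there is none. For $k<i<n$, Assumption~\ref{as:des}(c) gives $p_{i+1}\le q+\varepsilon$. By~\eqref{eq:slln}, $N_{1,n}\le(q+\varepsilon)n+n_0+1+o(n)$. The lower bound is symmetric. \qed

\subsection{An auxiliary drift lemma}

Let $U_0,\dots,U_\ell$ be an adapted process with steps of absolute value at most $B$. Put $W_i=\sgn(U_{i-1})(U_i-U_{i-1})$ and $\xi_i=W_i-\E[W_i\mid\F_{i-1}]$. Call the stretch \emph{quiet} if
\[
\Big|\sum_{j<i\le k}\xi_i\Big|\le B\sqrt{k-j}\,\log\ell\qquad\text{for all }0\le j<k\le\ell .
\]
In applications, the step bound is guaranteed only while the state lies in a given set. We put $W_i=0$ at other times, so the probability bound below always applies.

\begin{lemma}\label{lem:drift}
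Given $\F_0$, the stretch is quiet with probability at least $1-2\ell^2e^{-(\log\ell)^2/2}$. Let $\nu>0$ and $A=2B+B^2(\log\ell)^2/(4\nu)$. On a quiet stretch the following hold for all $j<k$.
\begin{enumerate}[label=(\alph*)]
\item If the outward drift is at most $b$ at all times in $[j,k)$ with $U\ne0$, then
\[
|U_k|\le\big(|U_j|+(b+\nu)(k-j)\big)_++A.
\]
\item If it is at least $b\ge\nu$ at those times and $|U_j|>A$, then $U$ keeps its sign on $[j,k]$, and $|U_k|\ge(b-\nu)(k-j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability bound follows from the Azuma--Hoeffding inequality and a union bound. On a quiet stretch, any $l$ consecutive $\xi_i$ have sum at most $\nu l+A-2B$ in absolute value.

For (a), note that $|U_i|-|U_{i-1}|=W_i$ whenever $|U_{i-1}|>B$. If $|U|>B$ throughout $[j,k)$, sum this identity from $j$. Otherwise let $i$ be the last time in $[j,k)$ with $|U_i|\le B$, and sum from $i+1$, using $|U_{i+1}|\le2B$.

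For (b), induction on $i$ gives $\sgn(U_j)U_i\ge|U_j|+(b-\nu)(i-j)-A>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:read}}

The sign $\epsilon_i$ is independent of $Z_i$ and the past. So $(Z_i\epsilon_i)$, like $(\epsilon_i)$, is a sequence of independent fair signs. Hence $s_n$ and $u_n$ are $O_{\Prob}(n^{-1/2})$, both tend to zero almost surely, and $X_n\xrightarrow{d}N(0,1)$. Also $v_n=O(1/n)$ and $t_n=d_n/6+O(1/n)$.

Almost every sign sequence satisfies Assumption~\ref{as:out}. By Lemma~\ref{lem:slow}(b) and~\eqref{eq:moments}, $\widehat\mu_\pm\to0$ and $\widehat\sigma_\pm^2=1/6-\widehat\mu_\pm^2+O(1/n)$. Thus $\widehat\rho_n\to1/2$, and Lemma~\ref{lem:slow}(c) gives $\omega_n\to0$ almost surely.

At $\omega=0$ and $y=\pm\varsigma$, the outward drift is $-\sqrt6\,\kappa+O(1/n)$. Moreover $U_{\lfloor n/2\rfloor}=o(n)$. Lemma~\ref{lem:drift}(a) on $[\lfloor n/2\rfloor,n]$ therefore gives $|U_n|=O(\log^2n)$ with probability tending to one.

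During the three runs, $\omega$ moves by $O(n^{-2/3})$, whatever the assignments. By~\eqref{eq:moments}, the lower edges throughout these runs are
\[
e_\pm=y^\circ\pm\varsigma X_nn^{-1/2}+o_{\Prob}(n^{-1/2}).
\]
At the outcomes used, $f_\pm(y)=(6\sqrt3+o_{\Prob}(1))(y-e_\pm)$. The remaining statements hold with probability tending to one.

In (R1), each step of $U$ is $(6\sqrt3+o(1))n^{-1/4}Z$. Apply Lemma~\ref{lem:drift}(a) with step bound $11n^{-1/4}$, $b=-10\kappa n^{-1/4}$ and $\nu=\kappa n^{-1/4}$. Since $\ell n^{-1/4}\gg\log^2n$, the run ends with $|U|\le A=O(n^{-1/4}\log^2n)$.

In (R2), each step is $n^{-1/2}\{3\sqrt2(c-X_n)+o_{\Prob}(1)\}$ under either assignment. The total change is $n^{-1/6}\{3\sqrt2(c-X_n)+o_{\Prob}(1)\}$. The limit law of $X_n$ has no atom at $c$, so the run ends with $|U|>A$ and $-\sgn U=\sgn(X_n-c)$.

In (R3), the outward drift is at least $10\kappa n^{-1/4}$. By Lemma~\ref{lem:drift}(b), the sign is kept and $|U_{n'}|\ge9\kappa\ell n^{-1/4}\ge(n')^{1/13}$.

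Finally $y^\circ\to-2^{-1/2}$, so the three runs lie in $[-1,1]$. \qed

\subsection{Proof of Lemma~\ref{lem:lock}}

Exchanging the arm labels, we may assume $S^\circ=+1$. Constants in $O(\cdot)$ do not depend on $\eta$, and $o(\cdot)$ refers to $n\to\infty$ with $\eta$ fixed. We use Lemma~\ref{lem:drift} with $\nu=\kappa/10$. By the Azuma--Hoeffding inequality, with probability tending to one,
\begin{equation}\label{eq:noise}
\Big|\sum_{n<i\le m}(Z_i-a_i)y_i^k\Big|\le m^{3/4}\qquad\text{for all }m>n\text{ and }k=0,1,2.
\end{equation}
We work on this event.

\paragraph{Step 1: the opening word.}
During~\eqref{eq:kick} we have $\omega=O(\eta)$, so $\omega\in\mathcal N$ and $r=O(\eta)$. With probability tending to one this stretch is quiet, with $A=O(\log^2n)$.

By~\eqref{eq:drifts} and Lemma~\ref{lem:drift}(b), $S=+1$ throughout the run of ones. By Lemma~\ref{lem:drift}(a), that run ends with $|U|\le10.1\kappa H+o(n)$. Since $5\times2.4>10.1$, the following zeros bring $|U|$ down to at most $A$. At that time,~\eqref{eq:a}, \eqref{eq:noise} and~\eqref{eq:lin} give
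\[
(d,s,t,u,v)=(2\kappa\eta,\ \kappa\eta,\ \kappa\eta,\ \eta,\ 0)+O(\eta^2).
\]
By~\eqref{eq:moments}, the upper edge of arm $\pm$ is then
\[
2^{-1/2}+\eta\pm(1+\sqrt2)\kappa\eta+O(\eta^2).
\]
The edges move by $o(1)$ during the next $L$ units, whose outcome lies between them. By~\eqref{eq:step}, each of these units raises $U$ by at least $\kappa\eta$, under either assignment. Hence $U>A$ when the run of minus ones begins, and $S=-1$ throughout that run. The last zeros again bring $|U|$ down to at most $A$. Using~\eqref{eq:lin} once more for $d$, at time $n_1$ we have
\begin{equation}\label{eq:n1}
s=2\kappa\eta+O(\eta^2),\quad d,t=O(\eta^2),\quad u,v=o(1),\quad U=O(\log^2n).
\end{equation}

\paragraph{Step 2: one half-cycle.}
Let $\mathcal R=\{\omega\in\mathcal N:\ s\ge\kappa\eta/2,\ w\le\eta^{3/2}\}$. Let $m^*\le\infty$ be the first time after $n_1$ with $\omega\notin\mathcal R$. Consider a quiet half-cycle of type $e$ that is completed by time $m^*$. Its length is at most $7L$, so we now take $A=O(\log^2L)$, the same for all half-cycles.

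The seed raises $|U|$ by at most $B\sqrt L$. For $h\le0.1$, the main run raises it by at most $11.2\kappa L+A$. The reset takes a value $|U|$ to at most $(|U|-12\kappa L)_++A$. Put $\Psi=(|U|-A)_+$. For large $n$ it follows that
\begin{equation}\label{eq:psi}
\Psi_{\mathrm{end}}\le(\Psi_{\mathrm{start}}-\kappa L/2)_+ .
\end{equation}

Call the half-cycle \emph{good} if it is quiet and $\Psi_{\mathrm{start}}=0$. In $\mathcal R$ we have $s\le1/5$. By~\eqref{eq:step0}, for small $\eta$ every seed unit satisfies
\[
-e(U_{i+1}-U_i)\ge\beta(s)\,s(\sqrt2-4s)-O(\eta^{3/2})\ge\kappa\eta .
\]
The seed of a good half-cycle therefore ends with $-eU\ge\kappa\eta\lfloor\sqrt L\rfloor-A>A$. By Lemma~\ref{lem:drift}(b), $S=e$ throughout its main run.

\paragraph{Step 3: almost all half-cycles are good.}
Given the past, a half-cycle fails to be quiet with probability at most some $q_n\to0$. Choose $\lambda_n\to0$ with $q_n^{\lambda_n}\to0$. The probability that, for some $j$, at least $\lambda_nj$ of the first $j$ half-cycles fail to be quiet is at most $\sum_{j\ge1}(2q_n^{\lambda_n})^j=o(1)$. We discard this event.

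Call a unit \emph{exceptional} if it lies in an insertion or in a half-cycle that is not quiet. The number $I_m$ of exceptional units in $(n_1,m]$ satisfies $\sup_mI_m/m=o(1)$. Before $m^*$, each exceptional unit raises $\Psi$ by at most $B$. Each complete exceptional stretch has length at least $L$. By~\eqref{eq:n1}, $\Psi\le\kappa L/2$ at time $n_1$.

By~\eqref{eq:psi}, a quiet half-cycle that is not good either lowers $\Psi$ by at least $\kappa L/2$ or returns it to zero. The second alternative occurs at most once initially and once per exceptional stretch. So there are $O(1+I_m/L)$ such half-cycles by time $m$, and $|U_m|=O(I_m+L)$.

Consequently, uniformly over finite $m\in[n_1,m^*]$:
\begin{itemize}
\item $U_m/m=o(1)$, and hence $r_m=d_m+o(1)$;
\item all but $o(m)$ of the units in $(n_1,m]$ have $y_i=0$ or $y_i=S_{i-1}\in\{-1,1\}$.
\end{itemize}

\paragraph{Step 4: the state never leaves $\mathcal R$.}
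Over a cycle, $y_i$ and $y_i^2$ have averages $h/6+o(1)$ and $1/6+o(1)$, and $d$ changes by $o(1)$. Put $\chi_m=n_1/m$ and $\bar d_m=m^{-1}\sum_{n_1<i\le m}d_i$. Step~3, \eqref{eq:a} and~\eqref{eq:noise} give, uniformly over the same $m$,
\begin{align}
u_m&=(1-\chi_m)h/6+o(1),\qquad v_m=o(1),\label{eq:u}\\
s_m&=\chi_ms_{n_1}+(1-\chi_m)\kappa/6+\alpha h\bar d_m/6+o(1),\label{eq:s}\\
t_m&=\chi_mt_{n_1}+(1-\chi_m)\kappa h/6+\alpha\bar d_m/6+o(1).\label{eq:t}
\end{align}
Equation~\eqref{eq:lin} adds
\begin{equation}\label{eq:d}
(\tfrac12-4s_m^2)d_m=t_m-2s_mu_m+O(w_m^2)+o(1).
\end{equation}

The coefficient of $d_m$ exceeds $1/3$. Let $D$ be the supremum of $|d_m|$ over this range of $m$. Substituting~\eqref{eq:t} into~\eqref{eq:d} gives $D/3\le D/6+O(\eta^2)$. Hence $D=O(\eta^2)$, and then $w_m=O(\eta^2)$. By~\eqref{eq:n1} and~\eqref{eq:s}, $\kappa\eta\le s_m\le\kappa/6+O(\eta^4)$.

If $m^*$ were finite, these bounds would put $\omega_{m^*}$ in $\mathcal R$ for small $\eta$, a contradiction. Thus $m^*=\infty$. Part~(a) now follows from Steps~1 and~3, since the opening word has length $O(\eta n)$.

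\paragraph{Step 5: the long-run state.}
Take $n$ so large that the $o(1)$ terms above are at most $\eta^4$, and let $m\to\infty$. Equations~\eqref{eq:u} and~\eqref{eq:s} give $u_m=h/6+O(\eta^4)$ and $s_m=\kappa/6+O(\eta^4)$. Equations~\eqref{eq:t} and~\eqref{eq:d} then give
\[
\Big(\frac12-\frac{\kappa^2}9\Big)d_m=\frac{\kappa h}9+\frac\alpha6\,\bar d_m+O(\eta^4).
\]
The constant $d^\star$ solves this equation without its error term. So $D'=\limsup_m|d_m-d^\star|$ satisfies $D'/3\le D'/6+O(\eta^4)$, and $D'=O(\eta^4)$. Since $r_m=d_m+O(\eta^4)$, part~(b) follows. \qed

\end{document}
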